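# Capacity versus Makespan of Well-Connected Sets on Bounded-Degree Maps with Short Corridors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-connected set is a set of parking spots between which robots can travel without disturbing parked robots. Such sets guarantee that planning succeeds. We determine how much time they cost on maps of bounded degree and bounded corridor length. Every planar map of this kind has a well-connected set with a $1-\varepsilon$ fraction of the largest capacity on which a randomized polynomial-time planner solves every task between distinct spots within a factor $O(1/\varepsilon)$ of the optimal makespan on the *empty* map. Large square grids show that this factor is optimal. Without planarity, the worst-case factor on $N$-vertex maps is $\Theta(\log N)$ for each small fixed $\varepsilon$. On the obstacle-free $m\times m$ grid, the least achievable makespan of the hardest task is $\Theta(m/\sqrt{\varepsilon})$ for $c/m\le\varepsilon\le1/3$, where $c$ is a constant. The usual cross-aisle design needs $\Omega(m/\varepsilon)$.

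## I. Introduction

A warehouse or parking lot divides its floor between storage and traffic. Guo and Yu [1] formalized this division through *well-connected sets* and studied how to make them as large as possible. On such a set, prioritized multi-robot path planning never deadlocks. Whether the robots can also move quickly is a separate question.

Consider a square lot with an aisle in every third row and one cross aisle joining them. Almost two thirds of its cells are parking spots, which is essentially the maximum. However, cars parked back to back can be far apart by road, and all traffic between aisles queues in one lane. Turning some spots into road relieves both problems. We ask for the exchange rate between lost spots and saved time.

The *price* of a layout is the largest factor by which it slows down a task, compared with the same map emptied of parked robots. Let the map have $N$ vertices, bounded degree, and corridors of fewer than $\lambda$ vertices. For layouts that keep a $1-\varepsilon$ fraction of the largest capacity, we prove the following.

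1. **Planar maps** admit price $O(\lambda/\varepsilon)$, and a randomized polynomial-time planner attains it (Theorem IV.2). This includes grids with arbitrary obstacles. On the $m\times m$ grid, where $\lambda=2$, every such layout has price $\Omega(1/\varepsilon)$ for $1/m\le\varepsilon\le1/3$ (Theorem III.1).
2. **Nonplanar maps** admit price $O((\lambda/\varepsilon)^3\log N)$ (Theorem IV.3). The factor $\log N$ is necessary for small fixed $\varepsilon$, even when $\lambda=2$ (Theorem III.2).
3. **On the $m\times m$ grid**, the best layout completes its hardest task in $\Theta(m/\sqrt\varepsilon)$ steps, for $c/m\le\varepsilon\le1/3$ (Theorem V.1).

In particular, every *largest* well-connected set of the $m\times m$ grid has price $\Omega(m)$. Giving up one percent of its spots reduces the price to a constant.

**Related work.** Well-formed infrastructures give completeness for prioritized planning [2] and for pickup and delivery [3]. Guo and Yu [1] measure detours experimentally and prove a makespan bound of $2(n+N-1)+n\operatorname{diam}(G)$ for $n$ robots. Constant-factor planners are known for obstacle-free grids when every robot may be moved [4], [5]. Recent work gives worst-case makespan bounds for special graph classes [6] and parameterized improvements over sequential routing [7]. Layouts have been optimized for throughput by simulation [8], and for density when the retrieval order is known [9]. The density limit $2/3$ is classical [10].

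Maximizing capacity alone is the maximum leaf spanning tree problem. It has a 2-approximation [11] and an approximation scheme on planar graphs [12]. Connected dominating sets with logarithmic distance stretch are constructed in [13]. We know of no earlier result that relates the capacity of a layout to its makespan on all tasks.

We borrow several ideas. Cutting a spanning tree into pieces and linking adjacent pieces is Vaidya's preconditioner construction (see [14]). Our nonplanar argument adapts the greedy spanner [15]. Using regions of a graph as the buffers of a packet schedule appears in [16].

Moving only a few robots through each piece at a time would cost the factor $1/\varepsilon$ twice, once in congestion and once in time per hop. Our main new step removes one of these factors. By giving up a *constant* number of spots, each piece obtains a shunting yard whose size is proportional to the traffic it could carry on the empty map.

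**Organization.** Section II gives definitions and the cited tools. Section III proves the lower bounds. Section IV presents the layout and planning algorithms. Section V treats open floors and arbitrary starts and goals. Section VI concludes.

## II. Problem Formulation

### A. Layouts and Their Price

Let $G=(V,E)$ be a connected graph with $N\ge3$ vertices and maximum degree at most $\Delta$. Hidden constants depend only on $\Delta$. A *junction* is a vertex of degree at least three. The *corridor parameter* $\lambda=\lambda(G)$ is the least integer such that every path on $\lambda$ vertices contains a junction.

In one step, each robot waits or crosses an edge. Two robots may neither share a vertex nor cross the same edge in the same step. The *makespan* of a plan is its number of steps.

**Definition (Layout).** A set $M\subsetneq V$ is a *layout* if $G-M$ is connected and every vertex of $M$ has a neighbor outside $M$. Its vertices are *spots*, and all other vertices are *aisle vertices*. The largest size of a layout is $n_c$.

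Equivalently, a layout is a set of leaves of some spanning tree, so subsets of layouts are layouts. Every layout is well-connected in the sense of [1]. Conversely, every well-connected set with more than $\Delta+1$ vertices is a layout [1, Prop. III.2].

**Definition (Task and Aisle Plan).** A *task* $I$ on $M$ assigns $2n$ distinct spots to $n\ge1$ robots as starts and goals. An *aisle plan* solves $I$ without any robot visiting a spot other than its own start and goal.

An aisle plan remains valid when all other spots are occupied. Let $\mathrm{OPT}_M(I)$ be the least makespan of an aisle plan. Let $\mathrm{OPT}(I)$ be the least makespan when the $n$ robots are alone and may use all of $G$.

**Definition (Price and Worst-Case Makespan).** With maxima taken over all tasks on $M$,
$$\rho(M)=\max_I\frac{\mathrm{OPT}_M(I)}{\mathrm{OPT}(I)},\qquad W(M)=\max_I\mathrm{OPT}_M(I).$$

One-robot tasks show that the path efficiency ratio of [1] is at least $1/\rho(M)$ at every reference spot.

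### B. Known Tools

The *congestion* $C$ of a family of paths is the largest number of them using one edge. Its *dilation* $D$ is the largest path length.

**(F1) Unlabeled motion [17].** In a connected graph on $k$ vertices, interchangeable robots can be moved from any vertex set to any other of the same size in fewer than $2k$ steps. A fastest such plan can be found in polynomial time.

**(F2) Path selection [18].** For given pairs of endpoints, paths with $C+D$ within a constant factor of the minimum can be found in polynomial time. The trajectories of an optimal plan have $C,D\le\mathrm{OPT}(I)$, so we obtain $C+D=O(\mathrm{OPT}(I))$.

**(F3) Packet scheduling [19], [20].** Let packets have prescribed paths in a directed graph, with no path repeating an edge. They can be delivered in $O(C+D)$ rounds so that each edge is crossed by at most one packet per round. Moreover, at all times each edge is the last one crossed for at most $K_0$ undelivered packets, where $K_0$ is an absolute constant. The schedule can be found in randomized polynomial time.

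**(F4) Separators (see [21]).** Planar graphs on $k$ vertices have treewidth $O(\sqrt k)$. In a vertex-weighted graph of treewidth $t$, one can delete at most $t+1$ vertices so that each remaining component has at most half of the total weight.

## III. Theoretic Study

We first bound what any layout can achieve. In an aisle plan, each robot traverses a path of aisle vertices from a neighbor of its start to a neighbor of its goal. Each lower bound forces many of these paths through few vertices.

**Proposition III.1.** *Let $M$ be a layout of the $m\times m$ grid. Let $r$ be the number of bounded faces of $G-M$, and let $\sigma$ be the number of spots with at least two aisle neighbors. Then*
$$2r+\sigma\le 2N-3|M|+2.$$
*Moreover, $2N/3-O(m)\le n_c\le(2N+2)/3$.*

*Proof.* The graph $G-M$ has $a=N-|M|$ vertices and $a+r-1$ edges. Summing the degrees in $G$ of the aisle vertices gives
$$4a\ge2(a+r-1)+|M|+\sigma.$$
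This is the stated inequality, and it implies the upper bound on $n_c$. For the lower bound, take as aisles the rows $1,4,7,\dots$, the last row, and the first column. ∎

**Theorem III.1 (Square Grids).** *Let $m$ be sufficiently large and $1/m\le\varepsilon\le1/3$. Every layout $M$ of the $m\times m$ grid with $|M|\ge(1-\varepsilon)n_c$ satisfies*
$$\rho(M)=\Omega(1/\varepsilon),\qquad W(M)=\Omega(m/\sqrt\varepsilon).$$

*Proof.* Proposition III.1 gives $|M|\ge N/3$ and $r+\sigma=O(\varepsilon N)$.

*The price.* Call an aisle vertex a *corner* if it has both a horizontal and a vertical aisle neighbor. These three vertices lie in a unit square. If the fourth vertex is an aisle vertex, the square is a face of $G-M$. Otherwise the fourth vertex is a spot counted by $\sigma$. Hence there are at most $4r+4\sigma=O(\varepsilon N)$ corners.

Tile all but $O(m)$ cells by $50\times50$ blocks. Call a block *good* if two of its spots differ by at least three in both coordinates. In any other block, the spots lie within five rows and five columns, so they fill at most one fifth of it. Since $|M|\ge N/3$, there are $\Omega(N)$ good blocks.

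In each good block, send one robot between two such spots. The blocks are disjoint, so this task has $\mathrm{OPT}\le98$. An aisle path without a corner is straight, and two spots adjacent to it differ by at most two in one coordinate. Thus all $\Omega(N)$ robots must visit a corner. A corner holds one robot at a time, so $\mathrm{OPT}_M=\Omega(1/\varepsilon)$.

*The worst-case makespan.* If $\sigma>N/12$, then $\varepsilon=\Omega(1)$, and it suffices that two spots are at distance $\Omega(m)$. Otherwise the set $U$ of spots with exactly one aisle neighbor has size at least $N/4$.

Repeatedly delete vertices of degree one from $G-M$ and suppress vertices of degree two. The result is a single vertex, or a planar multigraph of minimum degree at least three with at most $2r$ vertices. Undoing these operations keeps the treewidth at most the maximum of two and that of the result. So $G-M$ has treewidth $O(\sqrt{\varepsilon N})$.

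Weight each aisle vertex by its number of neighbors in $U$, and take the separator $S$ from (F4). Group the spots of $U$ by the component of $G-M-S$ containing their aisle neighbor. A spot adjacent to $S$ forms its own group. No group has more than $|U|/2$ spots.

List $U$ group by group, and pair position $i$ with position $i+\lceil|U|/2\rceil$. This gives $\lfloor|U|/2\rfloor$ robots whose starts and goals lie in different groups. Each must visit $S$, so $W(M)=\Omega(N/\sqrt{\varepsilon N})$. ∎

Without planarity, the price can grow with the size of the map.

**Theorem III.2 (Nonplanar Maps).** *There is a constant $c$ with the following property. For every integer $\nu\ge1$ and $c/\nu\le\varepsilon\le1/30$, there is a graph with $N=5\nu$, $\Delta=4$ and $\lambda=2$ on which every layout with at least $(1-\varepsilon)n_c$ spots has price $\Omega(\varepsilon^{-1}\log(\varepsilon N))$.*

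*Proof.* Take a path $a_1,\dots,a_{2\nu}$ and attach a leaf $\ell_j$ to each $a_j$. Choose a uniformly random bijection $\pi$ from $\{1,\dots,\nu\}$ to $\{\nu+1,\dots,2\nu\}$. For each $i\le\nu$, add a connector $z_i$ adjacent to $a_i$ and $a_{\pi(i)}$. Every $a_j$ is a cut vertex and cannot be a spot, so $n_c=3\nu$.

Let $k=\lceil3\varepsilon\nu\rceil\le\nu/8$. A layout as in the statement omits at most $k$ leaves and connectors. Hence there is a set $S$ of $k$ indices such that $z_i,\ell_i,\ell_{\pi(i)}$ are spots for all $i\notin S$. Every aisle path between vertices of the long path lies in the graph $H_S$ formed by that path and the connectors indexed by $S$.

In $H_S$, mark the $2k$ neighbors of these connectors and every $\lceil\nu/k\rceil$-th path vertex. There are at most $4k$ marks. The graph has maximum degree three, branches only at marks, and has unmarked stretches of at most $\nu/k$ vertices.

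Put $t=\lfloor\frac12\log_2k\rfloor$. From any vertex, paths containing at most $t$ marks reach $O(2^t\nu/k)$ vertices. This is at most $c'\nu/\sqrt k$ for an absolute constant $c'$. Call $i\notin S$ *lucky* if such a path joins $a_i$ to $a_{\pi(i)}$.

Fix $S$ and $\lceil\nu/2\rceil$ indices outside it. Reveal $\pi$ on $S$, which determines $H_S$, and then on these indices one at a time. Each has at least $\nu/4$ equally likely values. For large $k$, they are therefore all lucky with probability at most $(4c'/\sqrt k)^{\nu/2}$. There are at most $4^\nu$ choices of the two sets. If $c$ is large enough, some $\pi$ thus has at most $\nu/2$ lucky indices for every $S$. Fix that $\pi$.

Given a layout and its set $S$, send a robot from $\ell_i$ to $\ell_{\pi(i)}$ for each unlucky $i\notin S$. There are at least $\nu/4$ robots. Their paths through the connectors are disjoint, so $\mathrm{OPT}\le4$. In an aisle plan each robot visits more than $t$ marks, so
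$$\mathrm{OPT}_M\ge\frac{\nu t}{16k}=\Omega(\varepsilon^{-1}\log(\varepsilon N)).\qquad∎$$

**Remark.** A degree bound is necessary even for planar maps. Join one apex to every vertex of a path. A layout with at least $N/2$ spots has $\Omega(N)$ disjoint triples of consecutive spots, each spanning $O(1)$ path vertices. Travel from the first to the third spot of a triple must use the apex, so the price is $\Omega(N)$.

## IV. Algorithms for Layout Design and Routing

### A. Trees and Convoys

All trees below are subgraphs of $G$. A *claw* is a vertex together with three of its edges.

**Proposition IV.1.** *Let $Y$ be a tree.*

*(a) If $|Y|\ge2$, some edge splits $Y$ into two subtrees, called halves, with at least $|Y|/(2\Delta)$ vertices each.*

*(b) Let $x>0$. If the vertices have weights in $[0,x]$ with total at least $x$, then $Y$ can be partitioned into subtrees of weights in $[x,(\Delta+2)x]$.*

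*Proof.* For (a), cut off the largest branch at a centroid. It has between $(|Y|-1)/\Delta$ and $|Y|/2$ vertices.

For (b), root $Y$ and repeatedly detach a minimal rooted subtree of weight at least $x$. Its weight is at most $(\Delta+1)x$. Add the final remainder, of weight less than $x$, to the last detached subtree. ∎

**Proposition IV.2.** *Every tree $Y$ contains the centers of at least $(|Y|/\lambda-1)/(\Delta(\Delta^2+1))$ vertex-disjoint claws of $G$. A connected graph containing $k\ge1$ disjoint claws has a spanning tree with at least $k+2$ leaves. Consequently, $n_c=\Omega(N/\lambda)$.*

*Proof.* Suppose $Y$ contains $j$ junctions of $G$. Deleting them leaves at most $\Delta j+1$ paths, each with fewer than $\lambda$ vertices. Thus $|Y|\le(\Delta j+1)\lambda$. A greedy choice gives at least $j/(\Delta^2+1)$ junctions at pairwise distance at least three in $G$, and their claws are disjoint.

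Disjoint claws form a forest. A spanning tree extending it has at least $k$ vertices of degree three or more, and hence at least $k+2$ leaves. The last claim follows by taking $Y$ spanning and noting that $n_c\ge2$. ∎

**Proposition IV.3 (Convoys).** *In each of the following cases, robots with distinct starts and distinct targets can follow their paths in a tree $Y$ and finish in $O(|Y|)$ steps, provided no other robot stands on these paths.*

*(a) All paths cross an edge from $u$ to $v$. The robots are numbered by nondecreasing initial distance from $u$, and no robot's target lies on the path of a later robot.*

*(b) All starts and targets are pairwise distinct leaves.*

*Proof.* (a) Let robot $i$ reach $u$ at time $|Y|+i$, never waiting between departure and arrival. Robots whose paths share a vertex then pass it at distinct times, in the order of their numbers. A start lies only on paths of later robots, and a target only on paths of earlier robots. Every edge is used in one direction. Hence there are no collisions.

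(b) Split $Y$ into halves. Two applications of (a) deliver all robots that cross the splitting edge. Then recurse on both halves in parallel. The sizes decrease geometrically, so the total time is $O(|Y|)$. ∎

### B. Constructing the Layout

Fix the constants
$$K=3K_0+1,\quad b=8K\Delta^2(\Delta+1),\quad B=(\Delta+2)b,\quad g=12KB\Delta(\Delta+1)(\Delta+2).$$

Suppose $G$ becomes planar after deleting $f$ edges. The input is a layout $M$ and an integer $s$ with $b\lambda\le s\le N$. Let $T$ be a spanning tree whose leaves include $M$.

To *open* a vertex means to remove it from the layout if it is a spot. Let $M'$ be the layout left after all the openings below, and write $X^\circ=X-M'$. If $X$ is a subtree of $T$ with at least two vertices, each spot of $X$ is a leaf attached to an aisle vertex of $X$. Therefore
$$X^\circ\text{ is a tree, and }|X^\circ|\ge|X|/(\Delta+1).\tag{1}$$

**Step 1: pieces.** Partition $T$ into subtrees with between $s$ and $(\Delta+2)s$ vertices, called the *initial pieces*. Two pieces are *neighbors* if an edge of $G$ joins them.

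While some piece has more than $B$ neighbors, choose one edge to each neighbor. Weight each vertex of the piece by its number of chosen edges, and split the piece by Proposition IV.1(b) with $x=b$. Each split increases the number of pieces, so the process terminates. If there is only one piece, the construction stops here.

For a final piece $P$, fix two halves. Let $\partial(P)$ be the number of edges of $G$ leaving $P$, and set
$$\kappa(P)=\lceil\partial(P)/g\rceil,\qquad \operatorname{cap}(P)=K\kappa(P).$$

**Proposition IV.4.** *There are at most $2N/s+2f$ pieces. Every piece is initial or has at least $b$ neighbors. Each half of a piece $P$ contains at least $2\operatorname{cap}(P)$ aisle vertices.*

*Proof.* A piece created by a split has at least $b$ neighbors, and splitting other pieces cannot reduce that number.

Let there be $p$ pieces. Deleting the $f$ exceptional edges breaks them into at most $p+f$ connected subgraphs of a planar graph. So there are at most $3(p+f)+f$ pairs of neighbors. Since $b\ge12$, at most $(6p+8f)/b\le p/2+f$ pieces have $b$ or more neighbors. Hence $p\le N/s+p/2+f$.

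Every piece has $|P|\ge b/\Delta$, and $g\ge b$. Thus
$$\operatorname{cap}(P)\le K\left(\frac{\Delta|P|}{g}+1\right)\le\frac{2K\Delta|P|}{b}=\frac{|P|}{4\Delta(\Delta+1)}.$$
Each half has at least $|P|/(2\Delta)\ge2$ vertices, so (1) finishes the proof. ∎

**Step 2: gates.** For each pair of neighbors, choose one edge between them as their *gate* and open its ends.

**Step 3: yards.** Give each piece $P$ a tree of aisle vertices, called its *yard*. Yards of different pieces may overlap.

*Small boundary: $\partial(P)\le g$.* Here $\operatorname{cap}(P)=K$. If $P$ has at least $b$ neighbors, its yard is $P^\circ$ together with $K+1$ gates. Otherwise $P$ is initial, and Proposition IV.2 gives $K$ disjoint claws centered in $P$. Open their vertices, and take a spanning tree of their union with $P^\circ$ that contains the claws. In both cases the yard contains all vertices of $P^\circ$ and has at least $K+1$ leaves. It has at most $3K$ other vertices, all in neighbors of $P$.

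*Large boundary: $\partial(P)>g$.* Here $\operatorname{cap}(P)\le2K\partial(P)/g$. Since $P$ has at most $B$ neighbors, some half $Q'$ of a neighbor $Q$ receives at least $\partial(P)/(2B)$ edges from $P$. Weight each vertex of $P$ by its number of edges to $Q'$, and put
$$x=\Delta(\Delta+1)\operatorname{cap}(P).$$
By the choice of $g$, the total weight is at least $3(\Delta+2)x$. Proposition IV.1(b) therefore gives three disjoint subtrees $X_1,X_2,X_3$ of $P$, each of weight at least $x$. Each has at least $x/\Delta$ vertices, so $|X_i^\circ|\ge\operatorname{cap}(P)$ by (1).

Choose one edge from each $X_i$ to $Q'$ and open its ends. The yard consists of $(Q')^\circ$, the three trees $X_i^\circ$, and these three edges. The trees $X_i^\circ$ will serve as railway sidings.

Steps 2 and 3 open $O(1)$ vertices per piece. Hence
$$|M\setminus M'|=O(N/s+f).\tag{2}$$

### C. Planning on the Layout

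We say that a piece $P$ *holds* the robots standing on $P^\circ$. Robots on spots are not counted.

**Proposition IV.5 (Shunting).** *Suppose every piece $R$ holds at most $\operatorname{cap}(R)$ robots. Color the robots held by $P$ red and blue. In $O(s)$ steps they can reach any placement on $P^\circ$ with the same number of each color, robots of one color being interchangeable. Only aisle vertices of $P$ and its neighbors are used, and every robot ends in the piece where it began.*

*Proof.* We first clear the yard of robots held by neighbors. We then show that any colored placement on $P^\circ$ can reach a standard placement in the yard that depends only on the color counts. This suffices, because the corresponding plan for the desired placement can be run backwards.

Suppose $P$ has small boundary. Each neighbor $R$ has $|R^\circ|\ge4\operatorname{cap}(R)\ge\operatorname{cap}(R)+3K$. By (F1), its robots can move off the yard within $R^\circ$. Next use (F1) to move the at most $K$ robots of $P$ onto leaves of the yard. Some leaf stays vacant, and a single robot can travel from its leaf to any vacant leaf. So $O(K)$ such trips produce any prescribed placement on the leaves.

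Suppose $P$ has large boundary. By (F1), move the robots of $Q$ within $Q^\circ$ to the half other than $Q'$. Move the robots of $P$ within $P^\circ$ to $X_1^\circ$. Now run one convoy across the yard edge from $X_1$ to $Q'$, sending red robots to $X_2^\circ$ and blue robots to $X_3^\circ$. Fill each of these trees in a fixed order of nonincreasing distance from its entrance. No target then obstructs a later robot, so Proposition IV.3(a) applies. The resulting placement depends only on the color counts.

All trees used have $O(s)$ vertices. ∎

Shunting gives three operations on a piece $P$. Each moves an arbitrary set of $k$ robots in $O(s)$ steps and touches only $P$ and its neighbors. We require that every piece $R$ holds at most $\operatorname{cap}(R)$ robots before and after the operation. Below, the "first $k$ vertices" from an edge are taken in breadth-first order within the indicated tree, so they form a subtree at that edge.

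- **Transfer to a neighbor $R$.** Shunt the chosen robots onto the first $k$ vertices of $P^\circ$ from the gate. By (F1), clear the first $k$ vertices of $R^\circ$ from the gate. Run a convoy through the gate, filling these vertices in reverse order.
- **Departure from spots in one half of $P$.** By (F1), move the robots held by $P$ to aisle vertices of the other half, leaving its first $k$ aisle vertices from the splitting edge empty. Run a convoy in $P$ from the spots to these vertices, filling them in reverse order.
- **Arrival at spots in one half of $P$.** Shunt all robots held by $P$ into the other half, with the chosen robots on its first $k$ aisle vertices from the splitting edge. Run a convoy in $P$ to their goals.

In each case the convoy paths contain no other robot. Spots are leaves of $T$, so a robot visits no spot but its own.

**Theorem IV.1.** *Suppose $G$ has maximum degree at most $\Delta$ and becomes planar after deleting $f$ edges. Given a layout $M$ and an integer $s\ge b\lambda$, one can find in polynomial time a layout $M'\subseteq M$ with $|M\setminus M'|=O(N/s+f)$ and the following property. Given a task on $M'$ and start-to-goal paths in $G$ with congestion $C$ and dilation $D$, a randomized polynomial-time algorithm finds an aisle plan of makespan $O(s(C+D))$. The given paths may pass through spots.*

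*Proof.* If $s>N$ or there is only one piece, take $M'=M$ and apply Proposition IV.3(b) to $T$. Otherwise use the layout constructed above, which satisfies (2). First deliver all robots whose start and goal lie in the same piece. Proposition IV.3(b) does this in $O(s)$ steps, in all pieces at once.

*Itineraries.* For each remaining robot, list the pieces met by its path and erase loops. This gives an itinerary of at most $D+1$ distinct pieces, in which consecutive pieces are neighbors. A robot with $P$ on its itinerary has a path using an edge that leaves $P$. There are thus at most $C\partial(P)\le gC\kappa(P)$ such robots. Distribute them among $\kappa(P)$ abstract *channels* of $P$, with at most $gC$ per channel.

*Timetable.* Represent each channel by a directed triangle, with all triangles sharing one common node. Represent each robot by a packet that goes around the triangles of its channels in order. These paths repeat no edge and have congestion $O(C)$ and dilation $O(D)$. By (F3), they have a schedule with $O(C+D)$ rounds.

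A robot is due to enter a piece in the round in which its packet crosses the first edge of the corresponding triangle. After entering its last piece, it is due at its goal at the end of that round. A triangle contains at most $3K_0$ undelivered packets at the start of a round and receives at most one more. So during any round, at most $K\kappa(P)=\operatorname{cap}(P)$ different robots are in $P$ or due to enter it.

*Execution.* Greedily divide the pieces into $B^2+1$ classes so that two pieces in one class are not neighbors and have no common neighbor. Operations of pieces in one class use disjoint vertex sets and can run in parallel.

To execute a round, go through the classes once for the due departures and transfers, and once more for the arrivals. A piece performs at most two departure operations, $B$ transfers, and two arrival operations. By the count above, the capacity bounds hold between operations, whatever their order. Each round therefore takes $O(s)$ steps. ∎

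**Theorem IV.2 (Planar Maps).** *Let $G$ be planar with maximum degree at most $\Delta$ and corridor parameter $\lambda$. Given a layout $M$ and $0<\varepsilon<1$, one can find in polynomial time a layout $M'\subseteq M$ with*
$$|M'|\ge|M|-\varepsilon n_c$$
*on which every task $I$ has an aisle plan of makespan $O(\lambda/\varepsilon)\cdot\mathrm{OPT}(I)$. The plan can be found in randomized polynomial time.*

*Proof.* Apply Theorem IV.1 with $f=0$ and $s=\lceil c\lambda/\varepsilon\rceil$. By Proposition IV.2, the loss $O(N/s)$ is at most $\varepsilon n_c$ when the constant $c\ge b$ is large enough. Choose the paths by (F2). ∎

Starting from a largest layout gives capacity $(1-\varepsilon)n_c$. For fixed $\varepsilon$, this capacity is also reachable in polynomial time: run the approximation scheme of [12] and then Theorem IV.2, each with error $\varepsilon/2$.

**Remark.** Theorem IV.2 also holds for the 8-connected grid maps used in [1]. Build $T$ from a spanning tree of the aisles with the fewest diagonals, attaching spots orthogonally when possible. Suppose $T$ contained both diagonals of a unit square. Each has an aisle end, so the attachment rule forces all four corners to be aisle vertices. One diagonal could then be exchanged for a side, a contradiction.

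Deleting one non-tree diagonal from each crossing pair thus leaves a planar graph containing $T$. Replacing deleted diagonals by two sides increases $C$ and $D$ by constant factors. A vertex that ceases to be a junction has only junctions as neighbors, so the corridor parameter is at most $\max(\lambda,2)$. Now apply Theorem IV.1.

### D. Nonplanar Maps

Without planarity, too many pairs of pieces may be neighbors. We first reroute the traffic through a sparse subgraph.

**Theorem IV.3.** *For every graph with maximum degree at most $\Delta$ and corridor parameter $\lambda$, Theorem IV.2 holds with the factor $O(\lambda/\varepsilon)$ replaced by $O((\lambda/\varepsilon)^3\log N)$.*

*Proof.* Choose $T$ as before. Let $s=\lceil c\lambda/\varepsilon\rceil$ for a large constant $c$, and let $L=2\lceil\log_2N\rceil$. If $s>N$, use Proposition IV.3(b). Otherwise partition $T$ into subtrees, called *clusters*, with between $s$ and $(\Delta+2)s$ vertices.

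Scan the edges between different clusters, maintaining a graph of *live* edges on the clusters, initially empty. If the two clusters of the current edge are joined by a path of at most $L$ live edges, assign that path to the edge. Otherwise select the edge and make it live. A live edge *dies* once it lies on $sL$ assigned paths.

At most $|E|/s$ edges die. The live graph has no cycle of length at most $L+1$. Breadth-first search finds such a cycle in any graph of minimum degree three on at most $N$ vertices. Hence every subgraph of the live graph has a vertex of degree at most two, and at most $2N/s$ edges are live. So $O(N/s)$ edges are selected in total.

Every cluster contains a junction, by Proposition IV.2. Let $G_0$ consist of $T$, the selected edges, and a claw at one junction of each cluster. Deleting $O(N/s)$ edges makes $G_0$ a tree.

We claim that $\lambda(G_0)=O(s)$. If a junction-free path of $G_0$ entered a cluster and then left it, the part inside would have no other incident edges. It would therefore be the whole cluster, which contains a junction. So such a path meets at most two clusters.

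Replace each edge of $G$ by a path in $G_0$ as follows. Selected edges stay, and an edge inside a cluster becomes a tree path. Any other edge follows its assigned path, using $T$ within the clusters. Each replacement has length $O(sL)$. A cluster has $O(s)$ incident edges, and each selected edge lies on at most $sL$ assigned paths. Thus $O(s^2L)$ replacements visit any one cluster.

The paths from (F2) now become paths in $G_0$ with $C+D=O(s^2L)\cdot\mathrm{OPT}(I)$. Apply Theorem IV.1 to $G_0$ with scale $\max(s,b\lambda(G_0))=\Theta(s)$. The loss is $O(N/s)\le\varepsilon n_c$, and the makespan is $O(s^3L)\cdot\mathrm{OPT}(I)$. ∎

## V. Applications to Open Floors and Arbitrary Instances

### A. A Square-Root Law

The usual layout of the $m\times m$ grid has an aisle in every third row and $k$ full-length cross aisles. For $1/m\le\varepsilon\le1/3$, keeping $(1-\varepsilon)n_c$ spots requires $k=O(\varepsilon m)$. Only $k$ aisle edges join its upper and lower parts, so $W=\Omega(m/\varepsilon)$. We do better by turning the aisles of one vertical strip by ninety degrees, so that they serve spots and carry cross traffic at once.

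**Theorem V.1.** *There is a constant $c$ such that, for $c/m\le\varepsilon\le1/3$, layouts of the $m\times m$ grid satisfy*
$$\min\{W(M):|M|\ge(1-\varepsilon)n_c\}=\Theta(m/\sqrt\varepsilon).$$
*The upper bound is attained by an explicit layout and a deterministic polynomial-time planner that schedules robots in any priority order.*

*Proof.* The lower bound is Theorem III.1.

*Layout.* Let $q$ be an integer with $1\le q\le m/12$, and put $w=6q+2$. Number the rows from the bottom and call rows $1,4,7,\dots$ *aisle rows*. Divide them into $q$ *bands* of consecutive aisle rows, each with at least two and at most $O(m/q)$ of them. The lowest and highest aisle rows of a band are its *express rows*. The aisle vertices are:

- all express rows, in full;
- the other aisle rows, from column $w$ to column $m$;
- columns $1,w,m$ and the $2q$ *trunk* columns $3,6,\dots,6q$;
- the at most two rows above the highest aisle row.

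These vertices form a connected set. Each spot left of column $w$ is adjacent to a trunk, and each spot right of it is adjacent to an aisle row. There are $N/3+O(m+q^2)$ aisle vertices, so Proposition III.1 gives $|M|\ge n_c-O(m+q^2)$. For $c$ large, we can choose $q=\Theta(m\sqrt\varepsilon)$ so that $|M|\ge(1-\varepsilon)n_c$.

*Lanes.* In each band, the express rows and the parts of columns $1$ and $m$ between them form a rectangle. Direct this *circuit* clockwise. Direct the band's other aisle rows leftwards and its part of column $w$ downwards. Band $j$ owns trunk $6j-3$, directed upwards, and trunk $6j$, directed downwards. Call these straight directed segments *lanes*. The horizontal lanes are pairwise disjoint, and so are the vertical lanes.

*Routes.* A spot right of column $w$ can reach the circuit of its row's band, and be reached from it, using at most two lanes. For a spot left of column $w$, follow the adjacent trunk forwards to the next express row, or backwards to the previous one. In this way each spot has an *exit band* and an *entry band*. Each band plays these roles for $O(m^2/q)$ spots, since they lie within two rows of its vertical extent.

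A robot first joins the circuit of its start's exit band. If its goal has a different entry band, it follows the circuit to the exit band's own trunk in the required direction, and takes that trunk to the entry band. It then follows the circuit and the access lane to its goal.

Each route has $O(1)$ lane segments and length $O(m)$. A lane other than a trunk is used only by robots for which its band is the exit or entry band. A trunk is used by robots leaving its owner and by at most $2m$ robots with an adjacent start or goal. So each lane is used by $O(m^2/q)$ robots.

*Timing.* After departing, a robot moves at every step, except that it waits one step at each change of lane. Such a change is always between a horizontal and a vertical lane. For a robot at $(x,y)$ at time $t$, moving preserves the parity of $x+y+t$ and waiting changes it. Choose the parity of each departure time so that this sum is even on horizontal segments and odd on vertical segments.

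Two robots can now meet only while on the same lane. There they have the same direction and speed, so each pair of their segments collides for at most one difference of departure times. Head-on collisions do not occur, since lanes are directed and each spot belongs to one robot.

Take the robots in any order. The earlier robots exclude only $O(m^2/q)$ departure times for the next one, so it can depart by time $O(m^2/q)$. The makespan is $O(m^2/q+m)=O(m/\sqrt\varepsilon)$. ∎

### B. Arbitrary Starts and Goals

The UNPP method of [1] moves robots onto a well-connected set without regard to labels, routes them there, and moves them off again. Our planner can replace its middle stage. Let $\mu_n$ be the largest optimal makespan among all $n$-robot instances on $G$.

**Theorem V.2.** *Let $G$ be a bounded-degree planar map, let $M'$ be the layout of Theorem IV.2, and let $n\le|M'|/2$. Every $n$-robot instance on $G$, with arbitrary starts and goals, can be solved in randomized polynomial time with makespan $O(\lambda/\varepsilon)\cdot\mu_n$.*

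*Proof.* Choose two disjoint sets of $n$ spots. By (F1), compute fastest unlabeled plans from the starts to the first set and from the second set to the goals. Each takes at most $\mu_n$ steps, since it is no slower than any labeled plan between the same sets. The two plans determine a task $I$ on $M'$ with $\mathrm{OPT}(I)\le\mu_n$. Solve it by Theorem IV.2 and concatenate the three plans. ∎

This guarantee is relative to the hardest $n$-robot instance on the map, whereas Theorem IV.2 is relative to each individual task.

## VI. Conclusions

On planar maps of bounded degree and bounded corridor length, giving up an $\varepsilon$ fraction of the largest capacity allows every task to be solved within $O(1/\varepsilon)$ of its optimum on the empty map, with no parked robot moving. Square grids show that this rate is optimal. For the hardest task on an open square floor, the optimal rate is $1/\sqrt\varepsilon$.

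Three questions remain open. We have not shown that the price must depend on the corridor length. For nonplanar maps our bounds match in $N$ but not in $\varepsilon$. Finally, the constants in Section IV are large, and reducing them is necessary before that planner can be used in practice.
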